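# Undecidability of Value Iteration for Linear Equations with Min and Max Operators Under Halting Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A halting system of linear equations with min and max operators (LEMM) has a unique solution, but Value Iteration (VI) need not find it. Chatterjee et al. [2026] proved that VI converges on absolutely halting systems and gave a halting system on which it cycles. We show that no algorithm can tell on which halting systems VI converges from every initial vector.

First, we attach an angle, the *phase*, to every halting system whose only nonlinearity is one binary max operator. VI converges whenever the phase is at most $\pi/2$. Then, we prove that for every $\varepsilon>0$ convergence is undecidable for phase at most $\pi/2+\varepsilon$, with a number of variables depending only on $\varepsilon$. The problem is $\Sigma^0_1$-complete when the max is tied at the solution and $\Pi^0_2$-complete otherwise. Finally, we prove undecidability for damped VI with any fixed rational step size in $(1/2,1]$, on halting systems with eight binary max operators.

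## 1 Introduction

**Optimization problem.** An LEMM asks for $\mathbf x\in\mathbb R^n$ such that

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_j=\max_{l\in\mathcal N(j)}x_l, & j\in S_{\max},\\
x_k=\mathbf q_k^{\mathsf T}\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$

A *policy* selects one neighbor of every min and max variable, which turns (1) into a linear system $\mathbf x=\mathbf Q\mathbf x+\mathbf b$. The LEMM is *halting* if the spectral radius satisfies $\varrho(\mathbf Q)<1$ on the convex hull of the policy matrices. It is *absolutely halting* if $\varrho(|\mathbf Q|)<1$ for every policy. Halting LEMMs generalize simple stochastic games and have a unique solution $\mathbf x^*$. Their decision problem is in UP $\cap$ coUP [Chatterjee et al., 2025].

**Baseline: Value Iteration.** VI iterates the Bellman operator $\mathcal T$, which is the right-hand side of (1). We say that VI *converges* on a system if $\mathcal T^t(\mathbf u)\to\mathbf x^*$ for every $\mathbf u\in\mathbb R^n$. Chatterjee et al. [2026] prove convergence, at an explicit rate, for absolutely halting systems. They also exhibit a cycle of VI on a halting system with two max operators.

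One may hope to close this gap with a checkable criterion for convergence, a rate for all convergent systems, or finite witnesses of failure. Our question is: *How much of this is possible under the halting condition?*

**Earlier Work.** Global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps in dimension three [Blondel et al., 2001]. Mortality of piecewise affine maps over the integers is $\Pi^0_2$-complete [Ben-Amram, 2015]. Baeumer and Kresin [2026] give a related undecidability proof using continuous-time ReLU networks. For systems with two linear pieces, Blondel and Tsitsiklis [1999] prove that stability is NP-hard. To our knowledge, none of these results imposes the halting condition.

For one operator, halting is the hypothesis of the discrete-time Kalman conjecture, which has counterexamples [Heath et al., 2015]. We show that this hypothesis is compatible with arbitrary computation.

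We borrow two devices. The first is the encoding of Turing machines by piecewise affine maps [Moore, 1990], which Blondel et al. [2001] combine with a theorem of Hooper [1966]. The second is the simulation of a network by one unit with delays [Stelzer et al., 2021, Magen et al., 2026]. Our task is to make this simulation both halting and sound for every initial vector.

**Our Contributions.** The results are summarized in Fig. 1.

(1) **Convergence up to phase $\pi/2$.** VI converges on every halting system with one binary max operator and phase at most $\pi/2$ (Theorem 2). This is a boundary case of the classical circle criterion [Zames, 1966].

(2) **Undecidability beyond phase $\pi/2$.** Any larger bound on the phase makes convergence undecidable in a fixed dimension, even if also $\varrho(|\mathbf Q|)\le1+\varepsilon$ (Theorem 6). There is no computable rate, and there is no complete system of certificates for either convergence or failure (Corollary 7).

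(3) **Damped VI.** With eight binary max operators, undecidability persists for every fixed rational step size in $(1/2,1]$ (Theorem 8).

| Halting systems | Convergence | Reference |
|---|---|---|
| Absolutely halting | always | Chatterjee et al. [2026] |
| One operator, phase $\le\pi/2$ | always | **Thm. 2** |
| One operator, phase $\le\pi/2+\varepsilon$, tied | $\Sigma^0_1$-complete | **Thm. 6** |
| One operator, phase $\le\pi/2+\varepsilon$, strict | $\Pi^0_2$-complete | **Thm. 6** |
| Eight operators, rational step size in $(1/2,1]$ | $\Pi^0_2$-hard | **Thm. 8** |

Figure 1: *Convergence of VI from every initial vector.*

## 2 Preliminaries

### 2.1 Basic Notation

We write $[s]_+=\max\{s,0\}$, coordinatewise for vectors. Unmarked norms are $\ell_\infty$-norms. Inputs to algorithms are rational.

The halting problem for Turing machines is $\Sigma^0_1$-complete, and halting on every input is $\Pi^0_2$-complete. Hardness on a class of LEMMs refers to a computable many-one reduction whose outputs lie in that class.

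A Turing machine is *mortal* if it stops from every state and every bi-infinite tape.

**Proposition 1** (Hooper 1966; see also Kari and Ollinger 2008). *From a Turing machine and an input, one can compute a Turing machine that is mortal if and only if the given machine halts on that input.*

### 2.2 One-Operator Systems and Their Phase

A *one-operator* LEMM has $S_{\min}=\varnothing$, $S_{\max}=\{1\}$ and $|\mathcal N(1)|=2$. Let $\mathbf Q_0,\mathbf Q_1$ be its policy matrices, and put

$$H(z)=\frac{\det(\mathbf I-z\mathbf Q_1)}{\det(\mathbf I-z\mathbf Q_0)}.$$

The two matrices differ in one row. Hence, for $\mathbf Q_\theta=(1-\theta)\mathbf Q_0+\theta\mathbf Q_1$,

$$\det(\mathbf I-z\mathbf Q_\theta)=\det(\mathbf I-z\mathbf Q_0)\,\big(1-\theta+\theta H(z)\big).\tag{2}$$

So the system is halting exactly when $\varrho(\mathbf Q_0)<1$ and $H$ omits $(-\infty,0]$ on the closed unit disc. Its *phase* is then

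$$\max_{|z|=1}|\arg H(z)|<\pi,$$

which does not depend on the order of the two policies.

Write $\mathcal N(1)=\{i,j\}$ with $x_i^*\ge x_j^*$, and let $\mathbf Q_0$ select $i$. Put $\mathbf c=\mathbf e_j-\mathbf e_i$ and $\beta=x_i^*-x_j^*$. The errors $\mathbf d_t=\mathcal T^t(\mathbf u)-\mathbf x^*$ satisfy

$$\mathbf d_{t+1}=\mathbf Q_0\mathbf d_t+\mathbf e_1[\mathbf c^{\mathsf T}\mathbf d_t-\beta]_+.\tag{3}$$

The system is *tied* if $\beta=0$ and *strict* if $\beta>0$. On a strict system, VI converges from a neighborhood of $\mathbf x^*$.

## 3 Convergence up to Phase $\pi/2$

The circle criterion gives convergence when $\operatorname{Re}H>0$ on the unit circle. Since the nonlinear term in (3) is non-negative, zeros of $\operatorname{Re}H$ can be allowed as well.

**Theorem 2.** *VI converges on every halting one-operator LEMM of phase at most $\pi/2$.*

The proof is in Section A.

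## 4 Undecidability Beyond Phase $\pi/2$

We start from networks of fixed size whose stability is undecidable. We fold such a network into a scalar recurrence that leaves most coefficients free. We then use this freedom to satisfy the halting condition.

### 4.1 Hard Networks

A *network* $(W,\beta)$, with $W\in\mathbb Q^{D\times D}$ and $\beta\in\{0,1\}$, has trajectories

$$\mathbf x(k+1)=[W\mathbf x(k)-\beta\mathbf 1]_+,\qquad \mathbf x(0)\ge\mathbf 0.$$

It is *stable* if all trajectories tend to $\mathbf 0$. For an integer $C\ge2$, it is *$(D,C)$-regular* if:

- $W$ has zero diagonal, $W_{ij}>0$ implies $W_{ji}\le0$, and $\sum_{i,j}|W_{ij}|\le C$;
- all trajectories of $(W,\beta)$ and of $(W^{\mathsf T},\beta)$ satisfy $\|\mathbf x(k)\|\le C\|\mathbf x(0)\|$;
- $(W^{\mathsf T},\beta)$ is stable.

**Lemma 3** (Hard networks). *For each $\beta\in\{0,1\}$ there are constants $D,C$ such that stability of $(D,C)$-regular networks with bias $\beta$ is $\Sigma^0_1$-hard if $\beta=0$ and $\Pi^0_2$-hard if $\beta=1$.*

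### 4.2 Folding a Network into One Operator

For integers $K\ge2$ and $L\ge5$, put

$$s_i=7^iK\ \ (1\le i\le D),\qquad N=7^{D+1}K,\qquad M=2C^{2L+15},$$

and let $\Delta=\{s_i-s_j \bmod N\}$. A kernel $a=(a_1,\dots,a_{LN})$ is *admissible* for $W$ if:

- **(A1)** for $\ell\bmod N\in\Delta$, we have $a_\ell=W_{ij}$ if $\ell=N+s_i-s_j$ with $i\ne j$, and $a_\ell=0$ otherwise;
- **(A2)** for $\ell\bmod N\notin\Delta$, we have $a_\ell\le0$, and $a_\ell\le-M$ if $N/2\le\ell\le5N$.

For a non-negative sequence $y$, put

$$I_t=\sum_\ell a_\ell y_{t-\ell}-\beta.$$

We call $y$ a *solution* if $y_t=[I_t]_+$ for all large $t$. We call it a *weak solution* if, for all large $t$, we have $y_t\le[I_t]_+$, with equality whenever $I_{t-1}\le0$. Weak solutions are needed only in Section 5.

The intended solutions store $x_i(k)$ at time $kN+s_i$. The negative coefficients force every solution that does not decay into this pattern.

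**Lemma 4** (Folding). *Let $a$ be admissible for a $(D,C)$-regular network. If the network is stable, every weak solution tends to $0$. Otherwise, some solution supported on multiples of $K$ does not tend to $0$.*

### 4.3 Restoring the Halting Condition

The kernel must also make

$$H_a(z)=1-\sum_\ell a_\ell z^\ell$$

avoid the negative axis. A polynomial with large positive coefficients can do so. The difficulty is to prescribe its coefficients at the lags in (A1) while keeping the sign of all the others.

We use a polynomial that is large near three points of the unit circle. The prescribed values are then imposed by a correction that is negligible in comparison. It is essential that $M$ does not depend on $K$.

**Lemma 5** (Completion). *For all $D,C$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. From any $(D,C)$-regular network one can compute a rational admissible kernel with $L=12$ such that*

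$$H_a(z)\ne0\quad\text{and}\quad|\arg H_a(z)|\le\pi/2+\varepsilon\qquad\text{for }|z|=1.$$

*Moreover, $\sum_\ell|a_\ell|$ is bounded in terms of $D,C,\varepsilon$.*

### 4.4 Complexity of Convergence

**Theorem 6** (Undecidability for one operator). *For every $\varepsilon>0$ there is $n$ such that the following holds. Consider halting one-operator LEMMs with $n$ variables, phase at most $\pi/2+\varepsilon$, and $\varrho(|\mathbf Q_0|),\varrho(|\mathbf Q_1|)\le1+\varepsilon$.*

1. ***Tied systems:*** *convergence of VI is $\Sigma^0_1$-complete. Hardness holds with $\mathbf b=\mathbf 0$.*
2. ***Strict systems:*** *convergence of VI is $\Pi^0_2$-complete.*

Thus the bound $\pi/2$ in Theorem 2 is sharp. The bound $1$ on $\varrho(|\mathbf Q|)$ in the convergence theorem of Chatterjee et al. [2026] is sharp in the same sense, even among halting systems.

**Corollary 7.** *For the class in Theorem 6:*

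1. *On convergent tied systems, no computable function of the encoding length bounds the least $t\ge1$ such that*
$$\|\mathcal T^t(\mathbf u)-\mathbf x^*\|\le\tfrac12\|\mathbf u-\mathbf x^*\|\quad\text{for all }\mathbf u.\tag{4}$$
2. *On non-convergent strict systems, no computable function of the encoding length bounds the distance from $\mathbf x^*$ to the set of initial vectors from which VI fails.*
3. *On strict systems, neither convergence nor its failure is semi-decidable. In particular, VI fails on some strict system that has no cycle other than $\mathbf x^*$.*

The proofs for this section are in Section B.

## 5 Damped Value Iteration

A standard response to cycling is to iterate

$$\mathcal T_\lambda=(1-\lambda)\,\mathrm{Id}+\lambda\mathcal T.$$

The halting condition still refers to $\mathcal T$. It confines the eigenvalues of the damped policy matrices to a disc of radius $\lambda$, so Lemma 5 no longer suffices.

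Instead, we pass the signal seven times through the map $y_t\mapsto[y_t-y_{t-1}]_+$. This leaves isolated pulses unchanged. Under any fixed policy, however, it contributes a factor $(1-z)^7$ to the feedback loop, which makes the loop gain of a smooth kernel arbitrarily small.

**Theorem 8** (Undecidability under damping). *For every rational $\lambda\in(1/2,1]$ there is $n$ such that the following holds. For halting LEMMs with $n$ variables, eight binary max operators and no min operator, deciding whether $\mathcal T_\lambda^t(\mathbf u)\to\mathbf x^*$ for every $\mathbf u$ is $\Pi^0_2$-hard. It is $\Sigma^0_1$-hard when $\mathbf b=\mathbf 0$.*

The proof is in Section C.

## 6 Discussion and Limitation

Absolute halting is a checkable sufficient condition for the convergence of VI. By Theorem 6, no checkable condition on halting systems is both necessary and sufficient, even for one operator. This concerns the iteration only: the solutions of our hard systems can be written down directly.

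Our dimensions are fixed but very large, and the reductions use exact arithmetic. We do not settle step sizes $\lambda\le1/2$. In that range, halting makes every matrix $(1-\lambda)\mathbf I+\lambda\mathbf Q$ invertible, which rules out the finite delay lines that we use.

## A Missing Proof for Convergence

*Proof of Theorem 2.* In (3), put $y_t=[\mathbf c^{\mathsf T}\mathbf d_t-\beta]_+$, with $y_t=0$ for $t<0$. Then

$$\mathbf c^{\mathsf T}\mathbf d_t=r_t+\sum_{\ell\ge1}a_\ell y_{t-\ell},\qquad r_t=\mathbf c^{\mathsf T}\mathbf Q_0^t\mathbf d_0,\qquad a_\ell=\mathbf c^{\mathsf T}\mathbf Q_0^{\ell-1}\mathbf e_1 .$$

The sequence $r$ is square summable. The matrix determinant lemma gives $H(z)=1-\sum_\ell a_\ell z^\ell$.

Let $Y(z)=\sum_{t\le T}y_tz^t$. Since $y_t^2\le y_t\,\mathbf c^{\mathsf T}\mathbf d_t$, Parseval's identity gives

$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}H(e^{i\theta})\,|Y(e^{i\theta})|^2\,d\theta\le\sum_{t\le T}y_tr_t.\tag{5}$$

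On the circle, $\operatorname{Re}H$ is non-negative and real analytic, and $H(1)>0$. It therefore has finitely many zeros, all of finite order and different from $1$.

For each such zero $z_0$, the origin is a convex combination of finitely many powers of $z_0$. So some nonzero polynomial with non-negative coefficients vanishes at $z_0$. Multiplying powers of these polynomials and scaling, we obtain a nonzero $P$ with non-negative coefficients and $|P|^2\le\operatorname{Re}H$ on the circle.

Let $p$ be the largest coefficient of $P$. As $y\ge0$, the left side of (5) is at least $p^2\sum_{t\le T}y_t^2$. Cauchy–Schwarz gives $\|y\|_2\le\|r\|_2/p^2$. Hence $y_t\to0$, and $\varrho(\mathbf Q_0)<1$ yields $\mathbf d_t\to\mathbf 0$. □

## B Missing Proofs for Undecidability

### B.1 Proof of Lemma 3

**Step 1: A map with two parameters.** We construct fixed, pairwise disjoint, closed rational boxes $B_e\subseteq[0,1]^d$. We also construct fixed rational affine maps $f_e(\xi,w,\delta)$ that send $B_e\times[0,1]^2$ into $[0,2]^d$. Let $f_{w,\delta}$ be the partial map equal to $f_e(\cdot,w,\delta)$ on $B_e$.

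From a program listing Turing machines $\mathcal M_1,\mathcal M_2,\dots$, we will compute a rational $w\in[0,1]$ such that:

- **(i)** if $f_{w,\delta}$ has an infinite orbit for some real $\delta\in(0,1]$, then some $\mathcal M_i$ is not mortal;
- **(ii)** from $i$ one can compute a rational $\delta\in(0,1/2]$ such that $f_{w,\delta}$ has an infinite orbit if $\mathcal M_i$ is not mortal.

Pad the states and the alphabet of each machine to a common size $2^k$, giving the new elements no transitions. This preserves mortality. Every bi-infinite binary tape now codes a configuration: cut it into blocks of $k$ bits, and read the block at the head as the state.

Fix a binary multi-tape machine $\mathcal U$ with a data tape, a program tape, an index tape and scratch tapes. One *round* of $\mathcal U$ proceeds as follows.

1. It finds the position $j\ge1$ of the first $1$ on the index tape, running forever if there is none.
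2. It computes $i$ such that $2^{i-1}$ is the largest power of two dividing $j$, and runs the self-delimiting program to obtain $\mathcal M_i$.
3. It performs one step of $\mathcal M_i$ on the data tape and enters the state *reload*. If no step is possible, it stops.

A step inspects only three blocks. So a round takes at most $c_0j^2+T_i$ moves, where $c_0$ is a constant and $T_i$ is computable and independent of the data.

Code a half-tape $(b_1,b_2,\dots)$ by $\sum_j2b_j3^{-j}$. The vector $\xi$ has one coordinate per half-tape, one for the control state, and one *timer*. There is a box for every state and choice of first symbols at which $\mathcal U$ moves or reloads. In this box the state coordinate is a fixed rational, each tape coordinate lies in $[0,1/3]$ or $[2/3,1]$, and the timer lies in $[0,1]$.

A move is composed of pushes $x\mapsto(x+2b)/3$ and pops $x\mapsto3x-2b$, and it adds $\delta$ to the timer. A reload keeps the data tape and restores the start state. It sets the right halves of the program and index tapes to $w$ and $\delta$, and all remaining coordinates to $0$. We take $w$ to be the code of the program followed by zeros.

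For (i), decode any $x\in[0,1]$ by popping digits for as long as possible and appending zeros if this process ends. Decoding commutes with pushes and with all pops that are performed. Along an infinite orbit, the timer forces infinitely many reloads. All rounds after the first reload have the same program and index tapes. They therefore form an infinite run of one $\mathcal M_i$.

For (ii), take $\delta=2\cdot3^{-j}\le1/2$, where $j$ is an odd multiple of $2^{i-1}$ so large that $(c_0j^2+T_i)\delta\le1$. The timer then never exceeds $1$, and an infinite run of $\mathcal M_i$ gives an infinite orbit.

**Step 2: A map that never increases the norm.** Embed $[0,2]^d$ in the standard simplex of $\mathbb R^{d+1}$ by

$$\iota(\xi)=\Big(\frac{\xi}{2d},\ 1-\frac{\sum_i\xi_i}{2d}\Big).$$

For $\mathbf x\ge\mathbf 0$ write $c=\|\mathbf x\|_1$. Homogenizing $f_e$ gives a map $\mathbf p_e(\mathbf x,u)$, linear in $(\mathbf x,u)$, whose coordinates sum to $c$ and which satisfies

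$$\mathbf p_e\big(c\,\iota(\xi),c\delta\big)=c\,\iota\big(f_e(\xi,w,\delta)\big).$$

Its coefficients are bounded uniformly in $w$. Describe the cone over $\iota(B_e)$ by finitely many linear inequalities $g(\mathbf x)\le0$, $g\in G_e$. Put

$$v_e=\sum_{g\in G_e}[g(\mathbf x)]_++\sum_i[-\mathbf p_e(\mathbf x,u)_i]_+,\qquad F(\mathbf x,u)=\sum_e\big[\mathbf p_e(\mathbf x,u)-\Lambda v_e\mathbf 1\big]_+ .$$

Let $c=1$ and $0\le u\le1$. The term $e$ vanishes unless $v_e=O(1/\Lambda)$. The sets $\iota(B_e)$ are disjoint and compact, so for a large constant $\Lambda\ge2$ at most one term is nonzero. Such a term has $\ell_1$-norm at most $1+v_e-\Lambda v_e\le1-v_e$.

By homogeneity, $\|F(\mathbf x,u)\|_1\le c$ whenever $0\le u\le c$. For $c>0$, equality holds exactly when $\mathbf x=c\,\iota(\xi)$ with $\xi$ in some box. In that case $F(\mathbf x,u)=c\,\iota(f_{w,u/c}(\xi))$.

Define two continuous maps, the first for a given rational $\delta\in(0,1]$:

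$$F_0(\mathbf x)=F(\mathbf x,\delta c),\qquad F_1(\mathbf x)=\begin{cases}\min\{F(\mathbf x,1),\,2(c-1)\mathbf 1\},&c\ge1,\\ \mathbf 0,&c\le1.\end{cases}$$

Neither increases the $\ell_1$-norm. Suppose that an orbit of $F_\beta$ does not tend to $\mathbf 0$, so that its norms decrease to some $c_\infty>0$. By continuity, the orbit of a limit point has constant norm $c_\infty$. The equality case then gives an infinite orbit of $f_{w,\delta}$. For $\beta=1$ we have $c_\infty>1$, and this orbit has $\delta=1/c_\infty$.

Conversely, an infinite orbit of $f_{w,\delta}$ gives an orbit of $F_0$ of constant norm. If $\delta\le1/2$, it also gives an orbit of $F_1$ of constant norm $c=1/\delta$, because $c\le2(c-1)$.

**Step 3: A layered network.** We compute $F_\beta$ by a cycle of layers, with $\mathbf x$ in layer $0$.

For $\beta=0$, layer $1$ holds a copy of $\mathbf x$ and the summands of all $v_e$. Layer $2$ holds the terms of $F$, and layer $0$ receives their sum.

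For $\beta=1$, every unit must have bias $-1$. Layer $1$ holds

$$r=[c-1]_+,\qquad r'=[2c-1]_+,\qquad \tilde x_i=[x_i+c-1]_+ .$$

Put $u=r'-2r$. If $c\ge1$, then $u=1$ and $x_i=\tilde x_i-r$. If $c\le1$, then $r=0$ and $u\in[0,1]$.

Layers $2$ to $4$ carry $u$ and $r$ by the updates $[2u-1]_+$ and $[r+u-1]_+$. Every other unit $[h]_+$, where $h$ is a linear form in the previous layer, is implemented as $[h+u-1]_+$. Layers $2$ and $3$ compute the terms of $F(\mathbf x,1)$ as before. Layer $4$ computes $m_i=[2r-F(\mathbf x,1)_i]_+$, and layer $0$ receives $[2r-m_i]_+$.

For $c\ge1$ all units are exact, and the output is $F_1(\mathbf x)$. For $c\le1$ every layer has $r=0$ and $u\in[0,1]$, so the output is $\mathbf 0=F_1(\mathbf x)$.

In both cases we obtain a matrix $V$ of fixed size with $\sum|V_{ij}|\le A$ for a constant $A\ge1$. Its edges go from each layer to the next, and there are at least three layers. The initial content of each layer travels independently around the cycle and undergoes $F_\beta$ once per turn. Hence trajectories grow by at most a constant factor. Moreover, $(V,\beta)$ is stable exactly when all orbits of $F_\beta$ tend to $\mathbf 0$.

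**Step 4: The transpose.** Obtain $W$ by adding a unit $*$ with $W_{i*}=A^2$ and $W_{*i}=-1$ for $i\ne*$, and $W_{**}=0$. Under $W$, this unit is zero from time $1$ on. So $W$ is stable exactly when $V$ is.

Under $W^{\mathsf T}$, put $\sigma_k=\sum_{i\ne*}x_i(k)$. Then $\sigma_{k+1}\le A\sigma_k$ and $x_*(k+1)\ge A^2\sigma_k-\beta$. For $i\ne *$ it follows that

$$x_i(k+2)\le[A^2\sigma_k-x_*(k+1)-\beta]_+=0 .$$

Every trajectory of $W^{\mathsf T}$ thus vanishes from time $3$ on. The network is $(D,C)$-regular for constants $D,C$.

**Step 5: The reductions.** For $\beta=0$, let all $\mathcal M_i$ be the machine that Proposition 1 gives for an instance of the halting problem. Take $\delta$ from (ii) with $i=1$. The network is stable exactly when the instance halts.

For $\beta=1$, let $\mathcal M_i$ be the machine that Proposition 1 gives for a given Turing machine on input $i$. The network is stable exactly when that machine halts on every input. □

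### B.2 Proof of Lemma 4

Let $S=\{s_1,\dots,s_D\}$. Two times, or residues modulo $N$, are *compatible* if their difference lies in $\Delta$. A *frame* is a set of residues of the form $c+S$ or $c-S$.

If $\mathbf k\in\mathbb Z^D$ has $\|\mathbf k\|_1\le6$ and $\sum_ik_is_i\equiv0\pmod N$, then $\mathbf k=\mathbf 0$. Indeed, the sum has absolute value less than $N$, so it is zero, and its first nonzero coefficient would be divisible by $7$. We use this independence in the following four facts.

**(F1) Frames.** *The residues compatible with three distinct, pairwise compatible residues form a frame. It is the only frame containing all three.*

Translate one of the three residues to $0$. By independence, nonzero residues $s_i-s_j$ and $s_k-s_l$ are compatible exactly when $i=k$ or $j=l$. After a change of sign if necessary, the other two residues are $s_i-s_j$ and $s_k-s_j$ with $i\ne k$. A nonzero residue $s_p-s_q$ is compatible with both exactly when $q=j$. So the set in question is $S-s_j$. Any frame containing the three residues lies in this set and has the same size.

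**(F2) Predecessors.** *If $0<y_t\le[I_t]_+$, some lag $\ell\in(6N/7,8N/7)$ has $a_\ell>0$ and $y_{t-\ell}\ge y_t/C$.*

This follows from (A1), since the positive coefficients sum to at most $C$. We call $t-\ell$ a *predecessor* of $t$. A time and two successive predecessors have distinct residues. Otherwise, independence would give $W_{ij}>0$ and $W_{ji}>0$.

**(F3) Inhibition.** *Suppose $y\le Y$ on $[t-2N,t-1]$. If $t$ is incompatible with some $s\in[t-5N,t-N/2]$ that has $y_s\ge CY/M$, then $I_t\le0$.*

The positive terms of $I_t$ sum to at most $CY$. By (A2), the term from $s$ is at most $-CY$.

**(F4) Blocks.** For a frame $c\pm S$, put $x_i(k)=y_{c+kN\pm s_i}$. The $D$ times with a given $k$ form *block $k$*, of width less than $N/7$. Suppose that $y$ vanishes outside the frame on the $LN$ times before $t=c+kN\pm s_i$. Then (A1) and independence give

$$I_t=\big(W^{\pm}\mathbf x(k-1)\big)_i-\beta,\qquad\text{where }W^+=W,\quad W^-=W^{\mathsf T}.$$

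**Locking.** Let $y$ be a weak solution whose defining conditions hold from time $t_*$ on. Say that $y$ is *locked* to a frame $\Phi$ on an interval if $I_s\le0$ at all its times outside $\Phi$. Then $y_s=0$ at those times. Since $K\ge2$, the times of a frame are never consecutive. So $y_s=[I_s]_+$ at every time of the interval except possibly the first.

*Claim.* Let $Y>0$ and $t-(3L+16)N\ge t_*$. Suppose that $y\le Y$ on $[t-(3L+16)N,t]$ and that $y_t\ge Y/(2C^2)$. Then $y$ is locked on $[t-(L+8)N,t]$ to a frame that contains $t$ and two successive predecessors of $t$.

To prove this, follow predecessors $t=t_0>t_1>\dots>t_{2L+12}$. All of them exceed $t-(3L+14)N$, and all have value at least $Y/(2C^{2L+14})=CY/M$. Any four consecutive ones span less than $4N$, so they are pairwise compatible by (F3). By (F1) and (F2), all consecutive triples determine the same frame $\Phi$.

Now let $s\in[t-(L+8)N,t]$, and let $h$ be the least index with $t_h\le s-N/2$. Then $1\le h\le2L+10$, and $t_h,t_{h+1},t_{h+2}$ lie in $[s-4N,s-N/2]$. If $I_s>0$, then (F3) makes $s$ compatible with all three, so $s\in\Phi$. This proves the claim.

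**A weak solution that does not decay.** Suppose $y\not\to0$. After increasing $t_*$, there are arbitrarily large $t$ with

$$0<\max_{t_*\le s\le t}y_s\le2y_t .$$

If $y$ is bounded, this follows from the definition of the limit superior. If it is unbounded, take record times. Fix a large such $t$ and put $Y=2y_t$. By the claim, $y$ is locked to a frame $\Phi$ on $[t-(L+8)N,t]$.

We extend this interval backwards. Suppose $y$ is locked to $\Phi$ on $[t',t]$, where

$$t_*+(2L+16)N\le t'\le t-(L+8)N .$$

A predecessor of $t$ lies in a block $k_1$ that ends before $t$, and $\|\mathbf x(k_1)\|\ge Y/(2C)$. Choose a block $k_0$ inside $[t'+LN,t'+(L+2)N]$. Then $k_0\le k_1$, and by (F4) the vectors $\mathbf x(k_0),\dots,\mathbf x(k_1)$ follow the network $W^\pm$.

Regularity gives $\|\mathbf x(k_0)\|\ge Y/(2C^2)$, so the claim applies at some time $s$ of block $k_0$. The frame it provides contains $s$ and two successive predecessors. These three times lie in $[t',t]$ and have positive values, so they also belong to $\Phi$. By (F1) the two frames coincide. Hence $y$ is locked to $\Phi$ on $[t'-6N,t]$.

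By induction, $y$ is locked to $\Phi$ on $[t_*+(2L+16)N,t]$. There are finitely many frames, so one of them serves for arbitrarily large $t$. Thus $\mathbf x(k)$ is eventually a trajectory of $W^\pm$ that does not tend to $\mathbf 0$. Since $W^{\mathsf T}$ is stable, $W$ is not.

**A network trajectory that does not decay.** Let $\mathbf x(k)\not\to\mathbf 0$ be a trajectory of $W$, and put $Y=2\limsup_k\|\mathbf x(k)\|$. By regularity, $Y$ is finite and $Y/(2C)\le\|\mathbf x(k)\|\le Y$ for all large $k$.

Set $y_{kN+s_i}=x_i(k)$, and $y_t=0$ elsewhere. By (F4), $y_t=[I_t]_+$ at all large times in the frame $S$.

For a large time $t$ outside $S$, choose a block inside $[t-5N/2,t-N/2]$ and a time of largest value in it. This time and two successive predecessors lie in $[t-5N,t-N/2]$. They have distinct residues and values at least $Y/(2C^3)\ge CY/M$. By (F1), one of them is incompatible with $t$. By (F3), $I_t\le0$. So $y$ is the required solution. □

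### B.3 Proof of Lemma 5

Let $\omega=e^{i\alpha}=(3+4i)/5$. It is not an algebraic integer, so $\cos m\alpha$ is rational and less than $1$ for every integer $m\ne0$. For $|z|=1$, let $\operatorname{dist}(z)$ be the distance from $z$ to $\{1,\omega,\bar\omega\}$. Subscripts denote coefficients.

**Step 1: Small corrections.** We claim that for every $\delta>0$ there are rational Laurent polynomials $\psi,\chi$ with

$$\psi_0=1,\qquad\chi_0=0,\qquad\chi_m\ge|\psi_m|\ \ (m\ne0),\qquad|\psi(z)|,|\chi(z)|\le\frac{\delta}{\operatorname{dist}(z)}.\tag{6}$$

Let $\mathsf h_m$ be the harmonic numbers, with $\mathsf h_0=0$, and put

$$\psi^J(z)=\sum_{|m|<J}\Big(1-\frac{\mathsf h_{|m|}}{\mathsf h_J}\Big)z^m .$$

For $z=e^{i\theta}$,

$$|(1-z)\psi^J(z)|=\frac2{\mathsf h_J}\Big|\sum_{j=1}^J\frac{\sin((j-\frac12)\theta)}j\Big|\le\frac{10}{\mathsf h_J}.$$

This is the classical estimate for Fejér's sine sums. For $0<\theta\le\pi$, the terms with $j\le1/\theta$ contribute at most $1$. The remaining terms contribute at most $\pi$ by summation by parts, because the partial sums of $\sin((j-\frac12)\theta)$ lie in $[0,\pi/\theta]$.

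Choose $J\ge2$ with $10/\mathsf h_J\le\delta$, and take $\psi=\psi^J$. Put $\gamma=\min_{0<|m|<J}(1-\cos m\alpha)>0$. Choose $J'$ with $\mathsf h_{J'}\ge\max\{2\mathsf h_J,\,40/(\gamma\delta)\}$, and take

$$\chi(z)=\frac2\gamma\Big(\psi^{J'}(z)-\tfrac12\psi^{J'}(\omega z)-\tfrac12\psi^{J'}(\bar\omega z)\Big).$$

Its coefficients are $\frac2\gamma\psi^{J'}_m(1-\cos m\alpha)$. They are non-negative, zero for $m=0$, and at least $1$ for $0<|m|<J$. The bound on $|\chi|$ follows from the bound on $|\psi^{J'}|$. This proves (6).

**Step 2: A large base polynomial.** Put $\nu=10N$ and

$$f(z)=\sum_{m=0}^{\nu-1}\Big(1-\frac m\nu\Big)z^m,\qquad p(z)=\tfrac23f(z)+\tfrac16f(\omega z)+\tfrac16f(\bar\omega z).$$

Then $p_m=(1-m/\nu)(2+\cos m\alpha)/3$ for $0\le m<\nu$. In particular, $p_0=1$, all $p_m$ lie in $[0,1]$, and $p_m\ge1/6$ for $0\le m\le5N$. On the circle,

$$\operatorname{Re}f=\frac12+\frac{\sin^2(\nu\theta/2)}{2\nu\sin^2(\theta/2)},\qquad(1-z)f(z)=1-\frac1\nu\sum_{m=1}^{\nu}z^m .$$

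Thus $\operatorname{Re}p\ge1/2$ and $|f|\le2/|1-z|$. If $|1-z|\ge4/\nu$, the second identity gives $|f|\ge1/(2|1-z|)$. Otherwise $|\theta|\le5/\nu$, and the first identity gives $|f|\ge\nu/50$.

Put $m(z)=\min\{1/\operatorname{dist}(z),\nu\}$. The term of $p$ belonging to the nearest of the three points has modulus at least $m(z)/300$. The other two terms have total modulus at most $5$, which is at most $10|p|$. Hence $|p(z)|\ge m(z)/3300$.

Next choose a rational $\tau\in(0,\varepsilon/\pi)$, and a rational $r\in(0,1)$ with $(1-r)^{-\tau}>6M$. A long Taylor truncation $q$ of $(1-rz)^{-\tau}$ has non-negative rational coefficients, $q_0=1$ and $q(1)\ge6M$. On the circle it satisfies $|q|\ge1/2$ and $|\arg q|\le\varepsilon/2$. It does not depend on $K$.

Let $G=qp$, and assume $N/2\ge\deg q$. Then $G_0=1$ and $\deg G<11N$. All coefficients of $G$ lie in $[0,q(1)]$, and $G_\ell\ge M$ for $N/2\le\ell\le5N$. On the circle,

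$$|G(z)|\ge m(z)/6600,\qquad|\arg G(z)|\le\pi/2+\varepsilon/2.\tag{7}$$

**Step 3: The prescribed coefficients.** Let $E$ be the set of $\ell\in[1,11N]$ with $\ell\bmod N\in\Delta$. It consists of at most $11D^2$ multiples of $K$. For $\ell\in E$, let $a_\ell$ be given by (A1). Put $B=C+q(1)$, and take $\psi,\chi$ from (6) with

$$22D^2B\,\delta\le\sin(\varepsilon/2)/6600 .$$

For $K>J'$, define $H_a=G+\Gamma$, where

$$\Gamma(z)=\sum_{\ell\in E}z^\ell\big((-a_\ell-G_\ell)\psi(z)+B\chi(z)\big).$$

The summand for $\ell$ has exponents strictly between $\ell-K$ and $\ell+K$. It changes the coefficient at $\ell$ to $-a_\ell$. It can only increase the other coefficients, because $|a_\ell+G_\ell|\le B$. So $H_a$ has constant term $1$ and degree at most $12N$, and its kernel satisfies (A1) and (A2).

By (6), $|\Gamma(z)|\le\sin(\varepsilon/2)/(6600\operatorname{dist}(z))$. Also, $|\Gamma|$ is bounded on the circle by a constant independent of $K$ and $W$. For large $K$, (7) therefore gives

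$$|\Gamma(z)|\le\sin(\varepsilon/2)\,|G(z)|\qquad(|z|=1).$$

Hence $H_a\ne0$ and $|\arg H_a|\le\pi/2+\varepsilon$ on the circle. All choices depend only on $D,C,\varepsilon$. The kernel is then a fixed rational affine function of $W$, which gives the remaining assertions. □

### B.4 Proofs of Theorem 6 and Corollary 7

*Hardness.* We may assume $\varepsilon<1$. Take a network from Lemma 3 and its kernel from Lemma 5. Fix $m\ge2$ such that $\sum_\ell|a_\ell|\le(1+\varepsilon)^m$ for all these kernels. Consider the LEMM

$$x_1=\max\{v,o\},\qquad o=0,\qquad x_{j+1}=x_j\ \ (1\le j\le12Nm-2),\qquad v=\sum_\ell a_\ell\,x_{m\ell-1}-\beta .$$

Its size is constant. Padding with variables equal to $0$ gives the same $n$ for both values of $\beta$.

The policy $\mathbf Q_0$ that selects $o$ has an acyclic graph. Under the other policy, all cycles pass through $x_1$, with one cycle of length $m\ell$ and weight $a_\ell$ for each $\ell$. So $H(z)=H_a(z^m)$.

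The image of the circle under $H$ avoids $(-\infty,0]$, and hence has winding number zero about every point of this ray. By the argument principle, $H$ omits the ray on the closed disc. By (2), the system is halting, with phase at most $\pi/2+\varepsilon$.

We have $\varrho(|\mathbf Q_0|)=0$. An eigenvalue $r>1$ of $|\mathbf Q_1|$ satisfies

$$1=\sum_\ell|a_\ell|r^{-m\ell}\le(1+\varepsilon)^mr^{-m},$$

so $\varrho(|\mathbf Q_1|)\le1+\varepsilon$. The solution has $v=-\beta$ and all other coordinates zero. The system is thus tied with $\mathbf b=\mathbf 0$ if $\beta=0$, and strict if $\beta=1$.

For large $t$, every run of VI satisf$$x_1^{(t)}=\Big[\sum_\ell a_\ell\,x_1^{(t-m\ell)}-\beta\Big]_+ .$$

So $x_1^{(t)}$ interleaves $m$ solutions of the scalar recurrence, and it determines the other coordinates. Conversely, every solution $y$ gives a run with $x_1^{(t)}=y_{\lfloor t/m\rfloor}$, started at a large time. By Lemma 4, VI converges exactly when the network is stable. Lemma 3 gives both hardness claims.

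*Membership for tied systems.* The map (3) is continuous and positively homogeneous. Suppose VI converges. By compactness, there is $T$ such that every unit error drops below $1/2$ within $T$ steps. Errors then decay at a uniform geometric rate, so (4) holds for some $t$ (compare Simpson [2016, Lemma 3.1]). Conversely, (4) implies convergence.

For fixed $t$, (4) is a decidable sentence of linear real arithmetic. Thus convergence is in $\Sigma^0_1$.

*Membership for strict systems.* Compute $\kappa\ge\sup_t\|\mathbf Q_0^t\|$ by finding a power of $\mathbf Q_0$ of norm at most $1/2$. If the error is below $r=\beta/(2\kappa)$, the nonlinear term in (3) vanishes forever, and the error tends to zero.

By compactness, VI converges from the closed ball of radius $R$ about $\mathbf x^*$ exactly when, for some $t$, every run from this ball has error below $r$ at some time up to $t$. This is decidable for given $R$ and $t$. Quantifying over all integers $R$ puts convergence in $\Pi^0_2$. □

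*Proof of Corollary 7.* A computable bound in item 1 would decide convergence on tied systems. A computable bound in item 2 would reduce convergence on strict systems to convergence from one ball, which is semi-decidable. This contradicts $\Pi^0_2$-hardness.

Item 3 holds because neither a $\Pi^0_2$-hard problem nor its complement is semi-decidable. The existence of a cycle other than $\mathbf x^*$ is semi-decidable, so it cannot be equivalent to failure. □

## C Missing Proof for Damped Value Iteration

*Proof of Theorem 8.* Put $\mu=1-\lambda$ and $R=1/(2\lambda-1)$. The set

$$Z=\{z:|1-\mu z|\ge\lambda|z|\}$$

is the closed disc with diameter $[-R,1]$. Take a network from Lemma 3, and let $L=\lceil6(R+1)\rceil+1$. Below, constants depend only on $\lambda,D,C$.

**Step 1: A smooth kernel.** We construct an admissible kernel such that

$$a_\ell=0\ \ (\ell<16),\qquad|(1-z)^7a(z)|<1\ \ (z\in Z),\qquad\text{where }a(z)=\sum_\ell a_\ell z^\ell.\tag{8}$$

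Let $\xi=(R+z)/(R+1)$, $k_1=\lfloor(R+1)N/4\rfloor$ and $k_2=\lceil6(R+1)N\rceil$. Put

$$g(z)=z^{16}\sum_{k=k_1}^{k_2}\xi^k .$$

This polynomial has non-negative coefficients and degree at most $LN$.

Let $X_k$ count the successes in the first $k$ of a sequence of independent trials with success probability $1/(R+1)$. Then $g_\ell$ is the expected number of $k\in[k_1,k_2]$ with $X_k=\ell-16$. For large $N$, with probability at least $1/2$ we have both $X_{k_1}\le N/2-16$ and $X_{k_2}\ge5N$. Hence $g_\ell\ge1/2$ for $N/2\le\ell\le5N$.

Let $E$ be the set of $\ell\in[1,LN]$ with $\ell\bmod N\in\Delta$. The set $E/N$ does not depend on $K$. Let $p_1$ be the Lagrange polynomial on $E/N$ with value $W_{ij}/g_\ell$ at $\ell/N$ for $\ell=N+s_i-s_j$, $i\ne j$, and value $0$ at the other points. Its degree and coefficients are bounded by constants. Also put

$$p_2(s)=\prod_{\ell\in E}(s-\ell/N)^2 .$$

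For integers $\ell\notin E$, the quantity $N^2p_2(\ell/N)$ is bounded below by a positive constant. So for a large integer constant $M'$, the polynomial $p=p_1-M'N^2p_2$ satisfies $p(\ell/N)\le-2M$ for all integers $\ell\in[1,LN]\setminus E$. The kernel $a_\ell=g_\ell\,p(\ell/N)$ is therefore rational and admissible.

We have $a(z)=p\big(\tfrac zN\tfrac d{dz}\big)g(z)$, where $p$ has constant degree and coefficients $O(N^2)$. For $z\in Z$, the point $\xi$ lies in the disc with diameter $[0,1]$, so $|\xi|^2+|1-\xi|^2\le1$. For bounded $j$ and $k=O(N)$,

$$\Big|\Big(\frac zN\frac d{dz}\Big)^j\big(z^{16}\xi^k\big)\Big|=O\big(|\xi|^{k-j}\big)\qquad(z\in Z).$$

Summing over $k$, and using $1-z=(R+1)(1-\xi)$, gives

$$|(1-z)^7a(z)|=O\Big(N^3\max_{0\le s\le1}s^7(1-s^2)^{(k_1-\deg p)/2}\Big)=O(N^{-1/2}).$$

So (8) holds for a large constant $K$.

**Step 2: The system.** Use eight max variables $x_j=\max\{v_j,o\}$ for $0\le j\le7$. All other variables are affine, and their damped updates can be prescribed freely. Indeed, for an affine function $h$, the equation $r=(h(\mathbf u)-\mu r)/\lambda$ gives the update $r^{(t+1)}=h(\mathbf u^{(t)})$.

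Prescribe $o^{(t+1)}=0$, and keep the last $LN$ values of each $x_j$ in a shift register. For $t\ge1$,

$$w_j^{(t)}:=\big(x_j^{(t+1)}-\mu x_j^{(t)}\big)/\lambda=\big[v_j^{(t)}\big]_+ .$$

Once the registers are filled, the values $w_j^{(t-2)},w_j^{(t-3)},\dots,w_j^{(t-LN)}$ are linear functions of the state at time $t-1$. We may thus prescribe

$$v_{j+1}^{(t)}=w_j^{(t-2)}-w_j^{(t-3)}\ \ (0\le j\le6),\qquad v_0^{(t)}=\sum_{\ell\ge16}a_\ell\,w_7^{(t+14-\ell)}-\beta .$$

This LEMM has constant size, and $\mathbf b=\mathbf 0$ if $\beta=0$. Padding again gives the same $n$ for both values of $\beta$.

**Step 3: Halting.** A matrix $\mathbf Q$ in the convex hull gives weight $\theta_j\in[0,1]$ to the choice $v_j$. Let $\zeta\notin\{0,\mu\}$ be an eigenvalue of $\mu\mathbf I+\lambda\mathbf Q$, and put $z=1/\zeta$. A corresponding eigenvector has $o=0$ and

$$v_{j+1}=\theta_jz^2(1-z)v_j,\qquad v_0=\theta_7z^{-14}a(z)v_7 .$$

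If $v_0=0$, then all $v_j$, all $x_j$ and all registers vanish. So $v_0\ne0$, and

$$\theta_0\cdots\theta_7\,(1-z)^7a(z)=1 .$$

By (8), $z\notin Z$, which means $|\zeta-\mu|<\lambda$. This inequality also holds for $\zeta\in\{0,\mu\}$, because $\lambda>1/2$. The eigenvalues of $\mathbf Q$ are the numbers $(\zeta-\mu)/\lambda$, so the system is halting.

**Step 4: Convergence.** Put $y^j_t=w_j^{(t+2j)}$ and $y=y^7$. For large $t$,

$$y^0_t=[I_t]_+,\qquad y^{j+1}_t=[y^j_t-y^j_{t-1}]_+ .$$

Hence $0\le y_t\le[I_t]_+$. If $I_{t-1}\le0$, then $y^j_{t-1}=0$ for all $j$, and $y_t=[I_t]_+$. So $y$ is a weak solution.

If the network is stable, Lemma 4 gives $y\to0$. Then all $w_j$ and $x_j$ tend to $0$. The run converges to a fixed point of $\mathcal T_\lambda$, which is $\mathbf x^*$.

Otherwise, Lemma 4 gives a solution $y\not\to0$ supported on multiples of $K$. Taking $y^j=y$ for all $j$ satisfies the equations above. Defining $x_j$ by $x_j^{(t+1)}=\mu x_j^{(t)}+\lambda w_j^{(t)}$ and filling the registers accordingly yields a run that does not converge.

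Thus damped VI converges exactly when the network is stable, and Lemma 3 completes the proof. □
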